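# Sharp degree bounds for the exactness of a semidefinite model of the covering problem on regular semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Gómez, Haeser, Mito and Viana modelled the covering of a compact semialgebraic set $V\subset\mathbb R^n$ by $m$ equal balls of least radius as a nonlinear semidefinite program, whose unknowns include sums of squares of degree $2d$. They left open how large $d$ must be. We prove that the infimum of their model equals the optimal squared radius at a finite degree, and that the least such $d$ has order $m^{1/\dim V}$. This holds for all large $m$ when $V$ is infinite and its description is archimedean and satisfies a Lipschitzian error bound. It holds for all $m$ when $V$ is infinite and is described by half-spaces, balls and complements of balls. Nothing is assumed about the optimal coverings. Without the error bound, exactness can fail at every degree. Even then, if the description is archimedean and $V$ has interior points, a degree of order $m^{1/n}$ gives a relative error that tends to zero as $m$ grows.

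**Keywords:** Covering Problem, Nonlinear Semidefinite Programming, Positivstellensatz, Finite Convergence, Error Bounds.

## 1 Introduction

A covering of a compact set $V$ by $m$ open balls can be certified by a polynomial identity. In [4], Putinar's Positivstellensatz [15] was used in this way to turn the search for the smallest common radius into a nonlinear semidefinite program (NLSDP), with no discretization of $V$. The model depends on the degree $2d$ allowed for the sums of squares in the identity. For three discs covering the unit disc, the computed squared radius was still $0.76712$ at degree 18, against the optimal value $0.75$. One explanation proposed in [4] was that the necessary degree is out of computational reach.

Later work on this problem turned to shape optimization [5] and to asymptotic estimates of the optimal radius [3]. A different semidefinite hierarchy, which bounds the number of balls from below, was introduced in [16].

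The general theory of sums of squares does not determine the degree needed in [4]. Optimal worst-case bounds for Putinar's theorem were recently announced, with formal proofs, in [19]. They concern fixed constraints and diverge as the positivity margin tends to zero. Finite convergence holds under nondegeneracy conditions at the minimizers [14]. The degree bounds of [11, 8] for that situation depend on the separation of the minimizers and on growth constants, and the explicit bound of [8] is at least exponential in their number. Bounds independent of the coefficients exist for Stengle's certificates [13], but those certificates use products of the constraints.

In the covering problem, the role of the minimizers is played by the points of $V$ farthest from the centers. Their number may grow with $m$, no lower bound on their separation is available, and they may be degenerate. Degeneracy occurs already when four discs meet at the center of a square.

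In this work we determine the order of the least $d=d^\star(m)$ at which the model has the exact optimal value. Suppose that $V$ has dimension $k\ge1$ and an archimedean description with a Lipschitzian error bound. The error bound follows, for instance, from the Mangasarian-Fromovitz constraint qualification (MFCQ). Theorem 5.3 shows that, for all large $m$,
$$c\,m^{1/k}\le d^\star(m)\le C\,m^{1/k},$$
with positive constants that depend only on the description of $V$. For polytopes, balls and spheres with their usual descriptions, this holds for every $m$. When $k=n$, the resulting exact NLSDP has $O(m)$ matrix variables of order $O(m)$ and $O(m)$ equality constraints. In the three-disc example, degree $2d=2$ is already exact.

The upper bound rests on an explicit identity for systems of balls and half-spaces, and on a way of gluing many such identities. Neither step has a cost that depends on the slack of the covering. The identity combines two known tools: the lifting of spheres to hyperplanes [2], and the formula behind Wachspress coordinates of polytopes [20, 10]. A related polyhedral reduction was used in [18] to test coverings algorithmically. The gluing uses the polynomial kernel method [6, 12].

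Section 2 recalls the model and proves two auxiliary lemmas. Section 3 contains the explicit identity, and Section 4 the gluing theorem. The bounds for the covering problem are proved in Section 5. Section 6 presents examples, and Section 7 concludes.

**Notation:** $B(a,\rho)$ is the closed Euclidean ball, $X:=[-1,1]^n$, $b(x):=1-\|x\|^2$ and $[t]_+:=\max\{0,t\}$. A set is *$h$-separated* if its points are at mutual distance at least $h$. The cone of sums of squares (s.o.s.) of degree at most $2d$ is $\Sigma_{2d}$. For a finite family $\mathcal F$ of polynomials,
$$Q_d(\mathcal F):=\Big\{s_0+\sum_{f\in\mathcal F}s_ff \;\Big|\; s_0,s_f\in\Sigma_{2d}\Big\},\qquad Q(\mathcal F):=\bigcup_dQ_d(\mathcal F).$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Preliminaries

Let $V=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_\nu(x)\ge0\}$ be nonempty and compact, where $g=(g_1,\dots,g_\nu)$ is a family of polynomials. For centers $c_1,\dots,c_m$ and a radius $\rho=\sqrt r$, put $p_i(x):=\|x-c_i\|^2-r$. Let $r^\star(m)$ be the least $r$ for which $m$ closed balls of radius $\sqrt r$ cover $V$.

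**Definition 2.1.** *A certificate of order $d$ is an identity*
$$-1=s_0+\sum_{i=1}^ms_ip_i+\sum_{j=1}^\nu s_{m+j}g_j,\qquad s_0,\dots,s_{m+\nu}\in\Sigma_{2d}.\tag{1}$$
*We denote by $r_d(m)$ the infimum of the numbers $r\ge0$ for which (1) holds with some centers. We denote by $d^\star(m)$ the least integer $d\ge1$ with $r_d(m)=r^\star(m)$, or $+\infty$ if there is none.*

If each $s_i$ is represented by a positive semidefinite Gram matrix $S_i$, then $r_d(m)$ is the value of the NLSDP in [4, (28)]. A certificate implies that the open balls cover $V$. Hence $r_d(m)\ge r_{d+1}(m)\ge r^\star(m)$.

We call a polynomial *spherical* if it is a linear combination of $1,x_1,\dots,x_n,\|x\|^2$. A *ball polynomial* has the form $R^2-\|x-a\|^2$ with $R>0$. We will use the following assumptions.

- **(A)** $Q(g)$ is archimedean, that is, $R^2-\|x\|^2\in Q(g)$ for some $R>0$.
- **(E)** For each compact $Y\subset\mathbb R^n$ there is $C_0>0$ such that $\operatorname{dist}(x,V)\le C_0\max_j[-g_j(x)]_+$ on $Y$.
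- **(S)** Every $g_j$ is spherical.

Under (A), Putinar's theorem says that every polynomial positive on $V$ belongs to $Q(g)$. A dilation then allows us to assume that $b\in Q(g)$, so that $V\subset X$.

By compactness, (E) follows from a local error bound at each point of $V$. It therefore holds under MFCQ and, more generally, under the relaxed constant positive linear dependence condition [1]. Equations are allowed, each being written as two inequalities.

Assumption (S) implies that $Q_1(g)$ contains a ball polynomial. This is clear if $\|x\|^2$ has a negative coefficient in some $g_j$. Otherwise the non-affine $g_j$ are positive outside a compact set, so the affine ones define a bounded polyhedron. Farkas' lemma then gives $R\pm x_l\in Q_0(g)$ for large $R$, and we can sum over $l$ the identities
$$2R(R^2-x_l^2)=(R+x_l)^2(R-x_l)+(R-x_l)^2(R+x_l).$$
We will often use the identity
$$2\|y\|^2+2\|y'\|^2-\|y+y'\|^2=\|y-y'\|^2.\tag{2}$$
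It allows the ball to be centered at the origin, so (S) implies (A).

Note also that $Q_d(b)\,Q_{d'}(b)\subset Q_{d+d'+2}(b)$. The next lemma is a version of the kernel method of [6, 12]. We prove it because we need linear dependence on the degree.

**Lemma 2.1.** *For $0<\eta\le1$ there is $C=C(n,\eta)$ with the following property. If $D\ge1$, $\deg F\le D$ and $F\ge\eta\max_X|F|$ on $X$, then $F\in Q_{CD}(b)$.*

*Proof.* Put $f(\theta):=F(\cos\theta_1,\dots,\cos\theta_n)$. Let $\Phi$ be the Jackson kernel, the multiple of $(\sin(Mt/2)/\sin(t/2))^4$ with integral one on $[-\pi,\pi]$. It is an even nonnegative trigonometric polynomial of degree $2M-2$, and $\int_{-\pi}^\pi|t|\Phi(t)\,dt\le C/M$.

Let $\mathcal J$ be convolution with $\prod_l\Phi(\theta_l)$. It preserves the space of trigonometric polynomials that are even and of degree at most $D$ in each variable. On this space, with the uniform norm, Bernstein's inequality gives $\|I-\mathcal J\|\le CD/M$. Choose $M=O(D)$ so that this is at most $\eta/2$. Then $\|\mathcal J^{-1}-I\|\le\eta$, so $u:=\mathcal J^{-1}f\ge0$, and
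$$f(\theta)=\int_{[-\pi,\pi]^n}u(\varphi)\prod_{l=1}^n\frac{\Phi(\theta_l-\varphi_l)+\Phi(\theta_l+\varphi_l)}2\,d\varphi .$$
The $l$-th factor is a polynomial in $x_l=\cos\theta_l$ that is nonnegative on $[-1,1]$. By the Markov-Lukács theorem it belongs to $Q_M(1-x_l^2)\subset Q_{M+1}(b)$. The integrand thus lies in the finite-dimensional convex cone $Q_{CM}(b)$, and so does the integral. □

**Lemma 2.2.** *Let $D\ge1$, $\deg F\le D$, $F(v)=0$ and $\nabla F(v)=0$. Suppose that the second partial derivatives of $F$ are bounded in absolute value by $\beta>0$ on the convex hull of $X\cup\{v\}$. Then $n\beta\|x-v\|^2-F\in Q_{CD}(b)$, with $C=C(n)$.*

*Proof.* Put $y:=x-v$. Taylor's formula gives $F=\sum_{i,j}F_{ij}y_iy_j$, where the polynomials $F_{ij}:=\int_0^1(1-t)\,\partial_{ij}F(v+ty)\,dt$ are bounded by $\beta/2$ on $X$. By Lemma 2.1, $\beta\pm F_{ij}\in Q_{CD}(b)$. Now sum over $i,j$ the identities
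$$(\beta-F_{ij})(y_i+y_j)^2+(\beta+F_{ij})(y_i-y_j)^2=2\beta(y_i^2+y_j^2)-4F_{ij}y_iy_j.\qquad\square$$

## 3 Explicit certificates for spherical constraints

A *positive factor* is a polynomial $\ell(x)=\|x-v\|^2+\delta$ with $\delta>0$. We call $v$ its *base point*. Any product of positive factors is a positive constant plus an s.o.s.

Let $U(j)$ be the largest number of vertices of an $(n+1)$-dimensional polytope with at most $\max\{j,n+2\}$ facets. The upper bound theorem gives $U(j)=O(j^{\lceil n/2\rceil})$. For $n=2$ and $j\ge4$ we have $U(j)=2j-4$.

**Lemma 3.1.** *Let $f_0=R^2-\|x-a\|^2$ be a ball polynomial, and let $f_1,\dots,f_\mu$ be spherical. Suppose that the system $f_0\ge0,\dots,f_\mu\ge0$ has no solution. Then there is an identity*
$$s+\sum_{i=0}^\mu\sigma_i\,(f_i+\varepsilon)=0\tag{3}$$
*with $\varepsilon>0$, $s\in\Sigma_2$ and the $\sigma_i$ not all zero, such that:*

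*(i) for one integer $e$ with $0\le e\le U(\mu+1)-n-1$, each $\sigma_i$ is a nonnegative combination of products of $e$ positive factors;*

*(ii) at most $U(\mu+1)$ different factors occur, and their base points lie in $B(a,2R)$.*

*In particular, $-1\in Q_d(f_0,\dots,f_\mu)$ for $d=U(\mu+1)-n-1$, and $f_0$ can be omitted if $\sigma_0=0$.*

*Proof.* Translate so that $a=0$. By compactness, there is $0<\varepsilon<R^2$ for which the system $f_i+\varepsilon\ge0$, $i=0,\dots,\mu$, still has no solution. Let $\hat f_i$ be the affine function on $\mathbb R^{n+1}$ with $\hat f_i(x,\|x\|^2)=f_i(x)+\varepsilon$. Define
$$P:=\{(x,t)\mid \hat f_i(x,t)\ge0\text{ for all }i\},\qquad \Omega:=\{(x,t)\mid t\ge\|x\|^2\}.$$
The polyhedron $P$ does not meet the paraboloid $t=\|x\|^2$. We distinguish two cases.

*Case 1: no point of $\Omega$ makes all the $\hat f_i$ positive.* By the convex theorem of the alternative [17, Theorem 21.1], there are constants $\sigma_i\ge0$, not all zero, with $\sum_i\sigma_i\hat f_i\le0$ on $\Omega$. Then $s:=-\sum_i\sigma_i(f_i+\varepsilon)$ is a nonnegative quadratic, hence an s.o.s. This gives (3) with $e=0$.

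*Case 2: some point of $\Omega$ makes all the $\hat f_i$ positive.* Then $P$ has interior points and, being connected, lies strictly above the paraboloid. Since $\|x\|^2<t\le R^2+\varepsilon$ on $P$, it is a polytope. Write each of its $N\le U(\mu+1)$ vertices as $(v_j,\|v_j\|^2+\delta_j)$. Then $\ell_j(x):=\|x-v_j\|^2+\delta_j$ is a positive factor, and $\|v_j\|\le2R$.

Let $\Gamma\subset\mathbb R^{n+2}$ be the cone generated by $\{1\}\times P$. For $y\in\mathbb R^n$, consider the linear form
$$\omega_y(x_0,x,t):=x_0\|y\|^2-2\langle x,y\rangle+t.$$
Its value at the $j$-th generator of $\Gamma$ is $\ell_j(y)>0$, so $\exp(-\omega_y)$ decays exponentially on $\Gamma$. Integrating its gradient and using the divergence theorem, we obtain the equality of linear forms
$$\Big(\int_\Gamma \exp(-\omega_y)\Big)\,\omega_y=\sum_G\Big(\int_G\exp(-\omega_y)\Big)\,\mathbf n_G.\tag{4}$$
Here $G$ runs over the facets of $\Gamma$, and $\mathbf n_G$ is the inner unit normal. Formula (4) is the homogeneous form of the linear precision property of Wachspress coordinates [20, 10].

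Evaluate both sides of (4) at $(1,y,\|y\|^2)$. The left side vanishes. Each $\mathbf n_G$ becomes a positive constant times $f_{i(G)}(y)+\varepsilon$, for an index $i(G)$ that defines the facet.

Next, triangulate each $G$ without adding rays. The integral over a simplicial cone whose generators are indexed by $T$ equals $a_T/\prod_{j\in T}\ell_j(y)$, where $|T|=n+1$ and $a_T>0$ does not depend on $y$. Multiplication by $\prod_{j=1}^N\ell_j(y)$ gives (3), with $s=0$ and $e=N-n-1$.

In both cases, $s+\varepsilon\sum_i\sigma_i$ is a positive constant plus an s.o.s. Dividing (3) by this constant proves the last assertion. □

The lemma already shows that the model is exact on the most common domains.

**Theorem 3.1.** *Assume (S). Every covering of $V$ by $m$ open balls has a certificate of order $U(m+\nu+1)-n$. If some $g_j$ is a ball polynomial, order $U(m+\nu)-n-1$ suffices. The same numbers are upper bounds for $d^\star(m)$.*

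*Proof.* Apply Lemma 3.1 to the $p_i$ and the $g_j$, adding a ball polynomial from $Q_1(g)$ if necessary. For the last assertion, note that a covering by $m$ open balls exists for every $r>r^\star(m)$. □

For example, $d^\star(m)\le2m-5$ for the unit disc and $m\ge3$. For the unit ball of $\mathbb R^n$, we have $d^\star(n+1)=1$.

## 4 Gluing local certificates

Theorem 3.1 treats all the balls at once. In an efficient covering, however, only a bounded number of balls matter near each point. We now show that the degree then depends only on the length scale.

**Theorem 4.1.** *For all $n$ and $\mu$ there is $C=C(n,\mu)$ with the following property. Let $0<\rho\le1$, and let $\mathcal F$ be a finite family of spherical polynomials. Suppose that, for each $a\in X$, some subfamily with at most $\mu$ members has no common point of nonnegativity in $B(a,2\rho)$. Then $-1\in Q_{C/\rho}(\mathcal F\cup\{b\})$.*

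The coefficients of local certificates can be arbitrarily large, which prevents a direct use of an approximate partition of unity. Instead, we construct a positive s.o.s. weight $w$ that is small at all the base points. We then derive from the constraints that a power of $w$ is at most half of itself.

*Proof.* All constants in this proof depend only on $n$ and $\mu$. In particular, they do not depend on the parameter $\lambda$ introduced in Step 2.

**Step 1: local identities.** Let $\mathcal A$ be a maximal $\rho$-separated subset of $X$. For $a\in\mathcal A$, apply Lemma 3.1 to $f_0=4\rho^2-\|x-a\|^2$ and the subfamily attached to $a$. If $\sigma_0=0$ for some $a$, we are done. Otherwise, put $N:=U(\mu+1)+1$ and $\sigma^a:=\sigma_0\,(\|x-a\|^2+\rho^2)^{N-e}$. By (3),
$$\sigma^a\,(\|x-a\|^2-4\rho^2)\in Q_C(\mathcal F).\tag{5}$$
Each $\sigma^a$ is a nonzero nonnegative combination of products of exactly $N$ positive factors. It involves at most $N$ different factors, with base points in $B(a,4\rho)$.

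Let $\mathcal P$ be the set of all these factors, for all $a$, and let $H\subset[-5,5]^n$ be the set of their base points. A ball of radius $\rho$ contains at most $J:=11^nN$ points of $H$. By greedy coloring, $H$ is a disjoint union of $\rho$-separated sets $H^1,\dots,H^J$.

**Step 2: localizing polynomials.** Let $\lambda\ge4$ and $h:=\rho/\lambda$. Put $X':=[-6,6]^n$, $L:=12\sqrt n$ and $\alpha:=n+J+3$. Choose an odd integer $M\in[1/h,3/h]$ and define
$$K(x):=\Big(\frac{\sin M\vartheta}{M\sin\vartheta}\Big)^{2\alpha},\qquad \sin\vartheta=\|x\|/L.$$
Since $M$ is odd, $K$ is a polynomial in $x$, of degree at most $C/h$. It satisfies
$$K(0)=1,\qquad K\ge(2/\pi)^{2\alpha}\text{ on }B(0,h),\qquad 0\le K\le C(1+\|x\|^2/h^2)^{-\alpha}\text{ on }B(0,L).$$
Because $2\alpha>n$ and $H^j$ is $\rho$-separated, for $x\in X'$ we have
$$\sum_{v\in H^j,\ \|x-v\|\ge\rho/4}K(x-v)\le C\lambda^{-2\alpha}\le\frac14,\tag{6}$$
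provided that $\lambda$ is large enough.

Let $Z$ be a maximal $h$-separated subset of $X$. For $z\in Z$, put
$$u_z:=1+\|x-z\|^2/h^2,\qquad H_z:=H\cap B(z,\rho/2).$$
Separation gives $\sum_zu_z^{-n}\le C$ everywhere.

By (6), the matrix $(K(v'-v))$, indexed by $v,v'\in H^j\setminus H_z$, has unit diagonal and off-diagonal row sums at most $1/4$. Hence there are coefficients $\beta_{z,v}\in[-2,2]$ such that
$$E_{z,j}(x):=1-\sum_{v\in H^j\setminus H_z}\beta_{z,v}K(x-v)$$
vanishes on $H^j\setminus H_z$. Again by (6), $|E_{z,j}|\le C$ on $X'$ and $E_{z,j}\ge1/2$ on $B(z,h)$. Therefore $A_z(x):=K(x-z)\prod_{j=1}^JE_{z,j}(x)$ has degree at most $C/h$ and satisfies
$$|A_z|\le Cu_z^{-\alpha}\text{ on }X',\qquad A_z\ge c\text{ on }B(z,h),\qquad A_z=0\text{ on }H\setminus H_z.\tag{7}$$

From now on, $F\preceq G$ means that $G-F\in Q_{C/h}(b)$. Any number of such relations with a common $C$ can be added. A bounded number of relations $0\preceq F_i\preceq G_i$ can be multiplied, because $Q(b)$ is closed under products.

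By (7), the sum $\sum_zA_z^{2N}$ lies between two positive constants on $X$. Lemma 2.1 gives
$$1\preceq C\sum_zA_z^{2N}.\tag{8}$$

**Step 3: the weight.** Choose $0<\tau\le1$ such that $h^2\tau\le\delta$ for every factor $\|x-v\|^2+\delta$ in $\mathcal P$. Define the sums of squares
$$\theta_v:=\frac{4\|x-v\|^2}{\rho^2},\qquad \Theta_z:=\prod_{v\in H_z}\theta_v,\qquad t_z:=A_z^2u_z^3\Theta_z,\qquad w:=\tau+\sum_{z\in Z}t_z.$$
We have $\Theta_z\le(8u_z)^J$ pointwise. By (7), $t_z\le Cu_z^{-n}$ on $X'$, so $0\le w\le C$ there. Since $\deg w\le C/h$, Bernstein's inequality bounds the second partial derivatives of $w$ by $C/h^2$ on $[-5,5]^n$.

Every $t_z$ is nonnegative and vanishes on all of $H$. Thus $w-\tau$ and its gradient vanish on $H$. Lemmas 2.1 and 2.2, together with the choice of $\tau$, yield
$$w\preceq C,\qquad h^2w\preceq C\ell\quad\text{for every }\ell\in\mathcal P.\tag{9}$$

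**Step 4: comparison with the local multipliers.** For $z\in Z$ and $\ell\in\mathcal P$, put $\ell^z:=\ell/(h^2+\ell(z))$. Identity (2) gives
$$\ell^z\preceq2u_z,\qquad h^2+\ell(z)\preceq2\ell+2h^2u_z.$$
Multiply the second relation by $w$ and use (9) and $1\preceq u_z$. We obtain $w\preceq Cu_z\ell^z$.

Choose $a\in\mathcal A$ with $\|z-a\|\le\rho$. A suitable positive multiple $\sigma_z$ of $\sigma^a$ is a *convex* combination of products of $N$ polynomials of the form $\ell^z$. Multiplying the preceding relations and averaging, we get
$$w^N\preceq Cu_z^N\sigma_z,\qquad \sigma_z\preceq2^Nu_z^N.\tag{10}$$

Put $\psi_z:=\|x-z\|^2/\rho^2$, so that $\psi_z\preceq\lambda^{-2}u_z$. By (2), the polynomials
$$2\rho^2(\psi_z-1)-(\|x-a\|^2-4\rho^2)\qquad\text{and}\qquad(\theta_v-1)-2(\psi_z-1),\quad v\in H_z,$$
are s.o.s. Hence (5) shows that $\sigma_z(\psi_z-1)$ and $\sigma_z(\theta_v-1)$, for $v\in H_z$, belong to $Q_C(\mathcal F)$. The polynomial $\psi_z\Theta_z^N$ is a product of at most $JN+1$ of the s.o.s. polynomials $\psi_z$ and $\theta_v$. The telescoping formula $q_1\cdots q_j-1=\sum_iq_1\cdots q_{i-1}(q_i-1)$ therefore gives
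$$\sigma_z(\psi_z\Theta_z^N-1)\in Q_C(\mathcal F).\tag{11}$$

**Step 5: conclusion.** Define
$$F_1:=\sum_zA_z^{2N}u_z^N\sigma_z,\qquad F_2:=\sum_zA_z^{2N}u_z^N\sigma_z\psi_z\Theta_z^N.$$
By (8) and (10), $w^N\preceq C_1F_1$ for a constant $C_1=C_1(n,\mu)$. By (11), $F_2-F_1\in Q_{C/h}(\mathcal F)$. Finally, (10) gives
$$F_2\preceq\frac{2^N}{\lambda^2}\sum_zA_z^{2N}u_z^{2N+1}\Theta_z^N\preceq\frac{2^N}{\lambda^2}\sum_zt_z^N\preceq\frac{2^N}{\lambda^2}\,w^N.$$
Adding these three relations with suitable positive weights, we find that
$$(2^NC_1\lambda^{-2}-1)\,w^N\in Q_{C/h}(\mathcal F\cup\{b\}).$$
Fix $\lambda=\lambda(n,\mu)$ so large that (6) holds and the coefficient of $w^N$ is negative. Since $w^N-\tau^N$ is an s.o.s., the same cone contains $-\tau^N$, and hence $-1$. As $1/h=\lambda/\rho$, the theorem follows. □

Note that the slack of the system enters only through $\tau$, which does not affect any degree.

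## 5 The covering problem

The *crowding* of a family of balls of radius $\rho$ is the largest number of their centers in a closed ball of radius $\rho$. The following standard exchange argument shows that bounding it costs nothing.

**Lemma 5.1.** *If a set is covered by $m$ open balls of radius $\rho$, then it is covered by at most $m$ such balls with crowding at most $5^n$.*

*Proof.* Take a covering with the fewest balls. The balls with centers in $B(a,\rho)$ lie in $B(a,2\rho)$. A maximal $\rho$-separated subset of $B(a,2\rho)$ has at most $5^n$ points, and the open balls around these points cover $B(a,2\rho)$. By minimality, $B(a,\rho)$ contains at most $5^n$ centers. □

To apply Theorem 4.1 to a general $V$, we replace each $g_j$ by spherical polynomials that touch it from above. The main point is that a bounded number of contact points in each ball is enough, however tight the covering is.

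**Theorem 5.1.** *Assume (A) and (E), or assume (S). There is $\rho_0=\rho_0(g)>0$ such that every covering of $V$ by open balls of radius $\rho\le\rho_0$ and crowding at most $\kappa$ has a certificate of order at most $C/\rho$. The constant $C$ depends only on $g$ and $\kappa$.*

*Proof.* We may assume that $b\in Q(g)$. Under (S), take $\rho_0=1$ and apply Theorem 4.1 to the $p_i$ and the $g_j$. The subfamily attached to $a$ consists of all the $g_j$ and of the $p_i$ with $\|c_i-a\|\le3\rho$.

Now assume (A) and (E). Let $C_0$ be the constant in (E) for $Y:=[-2,2]^n$. Let $\beta>0$ bound the second partial derivatives of the $g_j$ on $Y$. Put
$$\Lambda:=n\beta,\qquad\gamma:=2C_0\Lambda,\qquad\rho_0:=\min\{1/2,\,1/(24\gamma)\}.$$
For $v\in X$, define the spherical polynomial
$$g_{j,v}(x):=g_j(v)+\langle\nabla g_j(v),x-v\rangle+\Lambda\|x-v\|^2.$$
Lemma 2.2 and Taylor's formula give
$$g_{j,v}-g_j\in Q_C(b),\qquad g_{j,v}-g_j\le2\Lambda\|x-v\|^2\ \text{ on }Y.\tag{12}$$

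**Step 1: contact points.** Put $\varphi:=\min_ip_i$, so that $-\rho^2\le\varphi<0$ on $V$. Let $I(z):=\{i\mid p_i(z)=\varphi(z)\}$. Let $W_0$ be the set of $z\in V$ at which the vectors
$$c_i-c_{i'}\quad(i,i'\in I(z)),\qquad\nabla g_j(z)\quad(g_j(z)=0)\tag{13}$$
span $\mathbb R^n$.

Each $z\in W_0$ is a nonsingular solution of $n$ equations of the form $p_i=p_{i'}$ or $g_j=0$. These equations involve only centers within distance $\rho$ of $z$. In a given ball of radius $\rho$, the crowding bound leaves at most $C$ possible systems. By Bézout's theorem, each system has at most $C$ nonsingular solutions. Thus $W_0$ has at most $C$ points in each ball of radius $\rho$.

**Step 2: quadratic slack.** We claim that $W_0\neq\emptyset$ and that
$$\varphi(x)<-\tfrac12\operatorname{dist}(x,W_0)^2\qquad\text{for all }x\in V.\tag{14}$$
Fix $x\in V$ and put $\varphi_i(y):=p_i(y)-\frac12\|y-x\|^2$. Let $z$ maximize $\min_i\varphi_i$ over $V$. Then
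$$\varphi(x)\le\varphi(z)-\tfrac12\|z-x\|^2<-\tfrac12\|z-x\|^2,$$
so it suffices to prove that $z\in W_0$. This inequality also gives $\|z-x\|\le\sqrt2\rho$. Hence $\|\nabla\varphi_i(z)\|\le4\rho$ for $i\in I(z)$.

Suppose that a unit vector $\xi$ is orthogonal to all the vectors (13). Then $\langle\nabla\varphi_i(z),\xi\rangle$ has the same value for all $i\in I(z)$. Changing the sign of $\xi$ if necessary, we may assume that this value is nonnegative.

For small $t>0$, we have $g_j(z+t\xi)\ge-\Lambda t^2$ for every $j$. By (E), there is $z_t\in V$ with $\|z_t-z-t\xi\|\le C_0\Lambda t^2$. The Hessian of $\varphi_i$ is the identity matrix. Therefore, for $i\in I(z)$ and small $t>0$,
$$\varphi_i(z_t)-\varphi_i(z)\ge\big(\tfrac12-4\rho C_0\Lambda\big)t^2-O(t^3)>0.$$
The other indices do not attain the minimum near $z$. This contradicts the choice of $z$ and proves (14).

**Step 3: reduction to spherical constraints.** Let $W$ be the union of $W_0$ and a maximal $\rho$-separated subset of $X$. Let $\mathcal F$ consist of the $p_i$ and of the $g_{j,v}$ with $v\in W$.

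Take $a\in X$ and $x\in B(a,2\rho)\subset Y$. Let $v$ be a point of $W$ nearest to $x$, and put $t:=\|x-v\|\le3\rho$. Suppose that $g_{j,v}(x)\ge0$ for all $j$. By (12) and (E), there is $x'\in V$ with
$$\|x-x'\|\le\gamma t^2\le t/8\le\rho.$$
Then $\operatorname{dist}(x',W_0)\ge t/2$. By (14), $p_i(x')<-t^2/8$ for some $i$. Since $\|x'-c_i\|<\rho$,
$$p_i(x)\le p_i(x')+3\rho\|x-x'\|<-t^2/8+3\rho\gamma t^2\le0.$$

Consequently, the $p_i$ with $\|c_i-a\|\le3\rho$ and the $g_{j,v}$ with $v\in W\cap B(a,5\rho)$ have no common point of nonnegativity in $B(a,2\rho)$. Their number is bounded in terms of $g$ and $\kappa$. Theorem 4.1 gives $-1\in Q_{C/\rho}(\mathcal F\cup\{b\})$. By (12) and $b\in Q(g)$, this yields (1) after a bounded increase of the order. □

We turn to the lower bound, which needs no regularity. The idea is that the multipliers of a certificate locate a point of $V$ to within the radius. They therefore produce a polynomial with many sign changes.

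**Theorem 5.2.** *If $V$ is infinite, there is $c>0$ such that $r_d(m)\ge c/d^2$ for all $d,m\ge1$.*

*Proof.* An infinite semialgebraic set contains a compact simple arc of an irreducible algebraic curve. Let $\Delta$ be the degree of this curve. Some coordinate, say $x_1$, ranges over an interval of length $L>0$ on the arc.

Suppose that (1) holds, and put $s:=\sum_{i=1}^ms_i$. On $V$ we have $\sum_{i=1}^ms_i\|x-c_i\|^2<\rho^2s$. In particular, $\rho>0$ and $s>0$ on $V$. Let $c_{i1}$ be the first coordinate of $c_i$, and define
$$F(x):=\sum_{i=1}^m\cos(c_{i1}/\rho)\,s_i(x).$$
By the Cauchy-Schwarz inequality, on $V$,
$$|F(x)-s(x)\cos(x_1/\rho)|\le\frac1\rho\sum_{i=1}^ms_i(x)\|x-c_i\|<s(x).$$
Thus $F$ has sign $(-1)^j$ at the points of $V$ with $x_1=j\pi\rho$, $j\in\mathbb Z$. If $L/(\pi\rho)>2$, then $F$ does not vanish identically on the curve, and it has at least $L/(\pi\rho)-2$ zeros on the arc. Bézout's theorem allows at most $2d\Delta$ zeros. In all cases,
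$$\rho\ge\frac{L}{2\pi(\Delta d+1)}.\tag{15}$$
This proves the theorem. □

We can now prove the main result.

**Theorem 5.3.** *Let $k:=\dim V\ge1$. Assume (A) and (E), or assume (S). There are positive constants $c,C,m_0,d_0$, depending only on $g$, such that for all $m\ge m_0$,*
$$c\,m^{1/k}\le d^\star(m)\le C\,m^{1/k}.\tag{16}$$
*Moreover, for all $m\ge m_0$ and $d\ge d_0$,*
$$c\max\{m^{-2/k},d^{-2}\}\le r_d(m)\le C\max\{m^{-2/k},d^{-2}\}.\tag{17}$$
*Under (S), estimate (16) holds for all $m\ge1$.*

*Proof.* Put $\rho_m:=\sqrt{r^\star(m)}$ for $m\ge1$. A bounded semialgebraic set of dimension $k$ can be covered by $O(\rho^{-k})$ balls of radius $\rho\le1$ [21]. Some projection of $V$ to $\mathbb R^k$ has interior points, so this order is also necessary. Hence $cm^{-1/k}\le\rho_m\le Cm^{-1/k}$. Both lower bounds now follow from Theorem 5.2 and from $r_d(m)\ge r^\star(m)$.

Choose $m_0$ so that $2\rho_m\le\rho_0$ for $m\ge m_0$. Let $C_2$ be the constant of Theorem 5.1 for $\kappa=5^n$. By Lemma 5.1 and Theorem 5.1, with zero multipliers for any unused balls,
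$$r_d(m)\le\rho^2\qquad\text{whenever }\rho_m<\rho\le\rho_0\text{ and }d\ge C_2/\rho.$$
If $d\ge C_2/\rho_m$, we may let $\rho$ decrease to $\rho_m$ with $d$ fixed. This gives $r_d(m)=r^\star(m)$ and proves (16). For (17), take $d_0\ge C_2/\rho_0$ and $\rho=\max\{2\rho_m,C_2/d\}$.

Under (S), Theorem 3.1 shows that $d^\star(m)$ is finite for the finitely many $m<m_0$. It remains to adjust the constants. □

The heart-shaped region considered in [4] has singular boundary points. The next result applies to it, because it does not require (E).

**Corollary 5.1.** *Assume (A), and suppose that $V$ has interior points. There is $C>0$ such that $r_{d_m}(m)/r^\star(m)\to1$ for every sequence of integers $d_m\ge Cm^{1/n}$.*

*Proof.* Assume that $b\in Q(g)$. Let $\rho_m(A)$ be the least radius for which $m$ closed balls cover $A$. For every compact Jordan measurable $A$ of positive volume, $m\rho_m(A)^n/\operatorname{vol}A$ tends to a positive limit that depends only on $n$ [7, Section 10].

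Fix $\eta>0$ and let $V_\eta$ be the closed $4\eta$-neighborhood of $V$. Take a finite $\eta$-net of $X$. For each net point $a'$ with $\operatorname{dist}(a',V)>2\eta$, the polynomial $q_{a'}:=\|x-a'\|^2-4\eta^2$ is positive on $V$. By Putinar's theorem, these polynomials and $b$ all belong to $Q_{D(\eta)}(g)$ for some $D(\eta)$.

Put $\rho:=(1+\eta)\rho_m(V_\eta)$, with $m$ so large that $2\rho<\min\{\eta,1\}$. Cover $V_\eta$ as in Lemma 5.1, and let $\mathcal F$ consist of the $p_i$ and the $q_{a'}$. Let $a\in X$. If $B(a,2\rho)\subset V_\eta$, this ball is covered by a number of our balls that depends only on $n$. Otherwise $\operatorname{dist}(a,V)>3\eta$, and a single $q_{a'}$ is negative on $B(a,2\rho)$.

Theorem 4.1 therefore gives a certificate of order $C(n)/\rho+D(\eta)$. Since $\rho\ge\rho_m(V)\ge cm^{-1/n}$, this order is at most $Cm^{1/n}$ for large $m$, with $C$ independent of $\eta$. Hence
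$$\limsup_{m\to\infty}\frac{r_{d_m}(m)}{r^\star(m)}\le(1+\eta)^2\Big(\frac{\operatorname{vol}V_\eta}{\operatorname{vol}V}\Big)^{2/n}.$$
The right side tends to $1$ as $\eta\to0$. □

As observed in [4], the infimum of the model is not attained. In fact, its variables must diverge near the optimal radius. For any centers, some $x\in V$ satisfies $\|x-c_i\|^2\ge r^\star(m)$ for all $i$. Evaluating (1) at this point gives
$$\sum_{i=1}^ms_i(x)\ge\frac1{r-r^\star(m)}.\tag{18}$$
A different normalization removes this defect. Let $[x]_d$ be the vector of monomials of degree at most $d$, put $s_i=[x]_d^TS_i[x]_d$, and consider
$$\begin{array}{ll}\text{Minimize}&r\\ \text{subject to}&s_0+\sum_{i=1}^ms_ip_i+\sum_{j=1}^\nu s_{m+j}g_j=0,\\ &\sum_{i=0}^{m+\nu}\operatorname{tr}S_i=1,\quad r\ge0,\\ &S_0,\dots,S_{m+\nu}\text{ positive semidefinite}.\end{array}\tag{19}$$

**Corollary 5.2.** *Suppose that $V$ is the closure of its interior and that no $g_j$ is the zero polynomial. At every feasible point of (19), the closed balls cover $V$. If $d\ge d^\star(m)$, then (19) attains its minimum, which equals $r^\star(m)$.*

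*Proof.* If the closed balls miss a point of $V$, then all the $p_i$ and $g_j$ are positive on some nonempty open set. Every $s_i$ vanishes on that set, so every $S_i$ is zero. This contradicts the trace constraint.

Now let $d\ge d^\star(m)$, and take certificates (1) with $r\to r^\star(m)$. Absorb the constant $1$ into $s_0$. Replace $p_i$ by $\tilde p_i:=p_i/(1+\|c_i\|^2)$, adjust $s_i$ accordingly, and scale the identity so that the total trace is one.

Along a subsequence, all Gram matrices converge. Each $\tilde p_i$ converges either to a positive multiple of some $\|x-\bar c_i\|^2-r^\star(m)$, or to $1$. In the second case, add its limiting multiplier to $s_0$, set $S_i=0$ and choose any center. A final rescaling gives a feasible point of (19) with $r=r^\star(m)$. □

## 6 Examples

**Three discs.** Let $V$ be the unit disc, described by $b\ge0$, and let $e_1,e_2,e_3$ be unit vectors at angles of $120^\circ$. Take $c_i=e_i/2$ and $r=3/4+\varepsilon$, with $\varepsilon>0$. Using $\sum_ie_i=0$ and $\sum_i\langle e_i,x\rangle^2=\frac32\|x\|^2$, one checks that
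$$-1=\|x\|^2+\frac1{3\varepsilon}\sum_{i=1}^3\|x+e_i\|^2\,p_i+\frac1\varepsilon\Big(\|x\|^2+\frac12\Big)\,b.$$
Thus $r_d(3)=3/4$ for every $d\ge1$. The gap reported in [4, Table 1] is therefore not caused by the degree. The divergence (18) is a possible numerical cause.

**Crowded coverings.** Let $V=[-1,1]^2$, described by four affine inequalities, and let $m$ be even. Take the centers $(t_i,\pm1)$, where $t_i=-1+(4i-2)/m$ for $i=1,\dots,m/2$, and take $r=1+16/m^2$. These open discs cover $V$.

Setting $x_2=0$ in a certificate gives a certificate that intervals of radius $4/m$ cover $[-1,1]$. By (15), with $L=2$ and $\Delta=1$, we get $d+1\ge m/(4\pi)$. So certifying *every* covering of the square requires order $\Theta(m)$, matching Theorem 3.1, while reaching the optimal radius requires only $\Theta(\sqrt m)$.

**The error bound cannot be omitted.** The following construction is a local variant of the parity obstruction of Jacobi and Prestel [9]. In $\mathbb R^3$, let
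$$g=(x_1,\ x_2,\ -x_1x_2-x_1^4-x_2^4,\ 1-x_1^2-x_2^2,\ 1-x_3^2).$$
Then (A) holds, $V=\{(0,0)\}\times[-1,1]$ and $r^\star(m)=1/m^2$. We claim that $d^\star(m)=+\infty$ for every $m$.

Put $y=(x_1,x_2)$ and $g_0=1$. In a graded monomial order, the lowest term of a nonzero s.o.s. $s(y)$ has even exponents and a positive coefficient. The lowest terms of $sg_0,\dots,sg_4$ therefore have exponent parities $(0,0),(1,0),(0,1),(1,1),(0,0)$. The first and the last have positive coefficients. Hence a sum $\sum_{j=0}^4s_j(y)g_j$ with s.o.s. multipliers vanishes only if all the $s_j$ do.

Fix $d$. The sums of this form with $s_j\in\Sigma_{2d+2}$ and total Gram trace one make up a compact convex set that avoids the origin. By separation, there is a linear functional $\mathcal L$ on $\mathbb R[y]$ with $\mathcal L(sg_j)>0$ for all nonzero $s\in\Sigma_{2d+2}$ and $0\le j\le4$. Let
$$\varepsilon_d:=\inf\{\mathcal L(s\|y-a\|^2)\mid s\in\Sigma_{2d},\ \mathcal L(s)=1,\ a\in\mathbb R^2\}.$$
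Here $s$ ranges over a compact set, and the expression is positive and tends uniformly to infinity with $\|a\|$. Thus $\varepsilon_d>0$.

Set $x_3=t\in[-1,1]$ in (1) and apply $\mathcal L$. We obtain $\mathcal L(s_ip_i)<0$ for some $i$, and hence $(t-c_{i3})^2<r-\varepsilon_d$. So $m$ intervals of radius $\sqrt{r-\varepsilon_d}$ cover $[-1,1]$. It follows that $r_d(m)\ge1/m^2+\varepsilon_d$, which proves the claim.

## 7 Conclusions

For an infinite set with an archimedean description and a Lipschitzian error bound, the covering model of [4] becomes exact, for all large $m$, at a degree of order $m^{1/\dim V}$. No smaller order is possible. For spherical descriptions the same holds for every $m$, and explicit certificates are available. The bounds depend neither on the slack of the coverings nor on their degeneracies. When $V$ is also the closure of its interior, a trace normalization gives an NLSDP of polynomial size in $m$ whose global minimizers are optimal coverings.

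The constants in the gluing theorem are large, and the NLSDP remains nonconvex. Our results therefore do not give an efficient method for finding its global minimizers. It would be useful to test the Augmented Lagrangian method of [4] on (19), at the low degrees provided by Theorem 3.1. We also leave open which singular domains admit exactness, and what happens when the balls are replaced by other shapes.
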